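# AN ASYMPTOTICALLY OPTIMAL ITERATION PROCESS FOR MONOTONE OPERATORS THAT ARE LIPSCHITZ ONLY AT THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an everywhere defined set-valued operator on a real Hilbert space, with $-T$ monotone, and let a branch $\tilde T$ satisfy $\|\tilde Tx-\bar x\|\le K\|x-\bar x\|$ for all $x$. In dimension at least two, the best factor by which a relaxed Picard step can be guaranteed to reduce $\|x_n-\bar x\|^2$ is $1-(1+K^2)^{-1}$. It is shown that in infinite dimensions the best factor per evaluation, over all deterministic methods, is
$$1-\coth^2(\pi/2)\,K^{-2}+O(K^{-8/3})\qquad(K\to\infty).$$
A factor of this form is attained, without knowledge of $K$, by Dunn's residual-dependent relaxation process with occasional midpoint corrections.

*Subject classifications.* Primary 47H05, 47H10; Secondary 65J15, 90C60.

*Key words and phrases.* Set-valued monotone operators, relaxed Picard iterations, one-point Lipschitz conditions, optimal convergence rates.

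## 1. Introduction

Let $H$ be a real Hilbert space, let $T:H\to2^H$ have nonempty values, and let $-T$ be monotone. Each single-valued branch $\tilde T$ of $T$ then satisfies
$$\langle \tilde Tx-\tilde Ty,\,x-y\rangle\le0,\qquad x,y\in H.\tag{1.1}$$
The fixed point problem for $T$ is the monotone equation treated by Bruck [1] and Williamson [9]. Assume further that, for some $\bar x\in H$,
$$\|\tilde Tx-\bar x\|\le K\|x-\bar x\|,\qquad x\in H.\tag{1.2}$$
Then $\bar x$ is the unique fixed point, but $\tilde T$ may be discontinuous elsewhere. Denote by $\mathfrak M_K$ the class of maps $\tilde T:H\to H$ satisfying (1.1) and (1.2).

Dunn [3] analyzed the relaxation process
$$x_{n+1}=x_n+\omega_n(\tilde Tx_n-x_n)\tag{1.3}$$
using only a one-point form of monotonicity, which here reads
$$\langle\tilde Tx-\bar x,\,x-\bar x\rangle\le0,\qquad x\in H.\tag{1.4}$$
(His general constant $C<1$ is restored in Note 2.1.) Under (1.2) and (1.4), the choice $\omega_n=(1+K^2)^{-1}$ multiplies the squared error by at most
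$$\lambda_{\rm OPT}=1-\frac1{1+K^2}\tag{1.5}$$
at each step. Dunn also gave a rule for $\omega_n$ that converges geometrically although $K$ does not enter it. A similar rule for convex minimization appears in Levy [6].

If only (1.2) and (1.4) are assumed, no deterministic method improves on (1.5) while the number of steps is less than the dimension. This follows from Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [5, Theorem 2], with their $\mu=1$ and $L^2=1+K^2$. Their operators are not required to be monotone. In the other direction, factors of the form $1-c/K$ are attainable for the members of $\mathfrak M_K$ that are globally $K$-Lipschitz [8], and for those where $-T$ is a subdifferential [4].

These results leave open what monotonicity itself is worth under (1.2). It is worth nothing to the process (1.3). Indeed, if $J$ is a rotation of the plane through a right angle, then $KJ\in\mathfrak M_K$, and for every real $\omega$,
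$$\|x+\omega(KJx-x)\|^2=[(1-\omega)^2+\omega^2K^2]\|x\|^2\ge\lambda_{\rm OPT}\|x\|^2 .$$

Consider therefore arbitrary *methods*, meaning deterministic rules that start from a given $x_0$ and select $x_{n+1}\in H$ as a function of $\tilde Tx_0,\dots,\tilde Tx_n$. The rule may depend on $K$. Let $\lambda_*(K)$ be the infimum of those $\lambda$ for which some method gives $\|x_n-\bar x\|^2=O(\lambda^n)$ for every $\tilde T\in\mathfrak M_K$. Theorems 2.1 and 2.2 show that, when $H$ is infinite-dimensional,
$$\lambda_*(K)=1-\frac1{\tau^2K^2}+O(K^{-8/3})\quad(K\to\infty),\qquad \tau=\tanh\frac\pi2 .\tag{1.6}$$
Thus a fixed reduction of the error still costs a number of evaluations of order $K^2$ rather than $K$. Monotonicity does lower the leading coefficient, from $1$ to exactly $\tau^2=0.841\ldots$.

The constant has a geometric source. Roughly speaking, a monotone map with $\|Ay\|\le\|y\|$ can oscillate near a zero $u$ only within a ball of radius $\tau\|u\|$. This is proved by applying monotonicity along a spiral that passes around the origin (Lemma 2.2). The same spiral generates the operators used in the lower bound.

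The step length rule below is Dunn's, and its interpretation by enclosing balls is due to Williamson [9]. Combining two such balls is also the idea behind geometric descent [2]. The lower bound uses two devices of Nemirovsky and Yudin [7]: a maximum function that discloses coordinates one at a time, and coordinate axes chosen in response to the method.

## 2. Results

For $x\in H$ and $\rho\ge\|x-\bar x\|^2$, put
$$E=x-\bar x,\qquad R=\tilde Tx-x,\qquad P=-\langle R,E\rangle,\qquad V=\|E\|^2+\rho .$$
Subscripts will refer to the pair $(x_n,\rho_n)$. By (1.4), $P\ge\|E\|^2$. Hence $\|E\|\le\|R\|$, and $\rho_0=\|R_0\|^2$ is always an admissible starting value. If $R=0$, then $x=\bar x$, and the processes below are understood to remain there. Otherwise Dunn's step is
$$\omega=\min\Big\{\frac12,\frac{\rho}{\|R\|^2}\Big\},\qquad x^+=x+\omega R,\qquad \rho^+=(1-2\omega)\rho+\omega^2\|R\|^2 .\tag{2.1}$$
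In the notation of [3], $\rho_n=\theta^2\beta_n$ and $C=0$.

Throughout, $\delta=K^{-2/3}$, and the constants implied in $O(\delta)$ are absolute.

**Lemma 2.1.** *Let (1.2) and (1.4) hold with $K\ge1$. Then the step (2.1) satisfies*
$$\|E^+\|^2\le\rho^+\le(1-\omega)\rho,\qquad \omega\ge(K+1)^{-2},\tag{2.2A}$$
$$V-V^+\ge2\omega P,\tag{2.2B}$$
$$V-V^+\ge V/(1+K^2).\tag{2.2C}$$
*If also $K\ge2$ and $\|E\|^2\le\rho/2$, the right side of (2.2C) may be multiplied by $4/3$.*

**Proof.** One has
$$\|E^+\|^2=\|E\|^2-2\omega P+\omega^2\|R\|^2 .$$
Together with $P\ge\|E\|^2$, $\omega\|R\|^2\le\rho$ and $\|R\|\le(K+1)\|E\|$, this gives (2.2A) and (2.2B). Next, (1.2) says that
$$\|R\|^2-2P+\|E\|^2\le K^2\|E\|^2,\tag{2.3}$$
so $\|R\|^2\le(1+K^2)P$.

If $\omega=\rho/\|R\|^2$, it follows that $V-V^+\ge2\rho/(1+K^2)$. Here $2\rho\ge V$, and $2\rho\ge4V/3$ when $\|E\|^2\le\rho/2$.

If $\omega=1/2$, then $V^+=\|E\|^2-P+\|R\|^2/2$. This is at most $\rho$, and by (2.3) it is at most $(1+K^2)\|E\|^2/2$. Consequently $V\ge[1+2/(1+K^2)]V^+$, that is, $V-V^+\ge2V/(3+K^2)$. Both assertions follow in this case as well. Q.E.D.

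**Corollary 1.** *Under (1.2) and (1.4), with $K\ge1$ and $\rho_0\ge\|E_0\|^2$, repetition of (2.1) gives $\|E_n\|^2\le\rho_0\lambda_{\rm OPT}^n$.*

**Proof.** Use (2.2C), $\|E_n\|^2\le V_n/2$ and $V_0\le2\rho_0$. Q.E.D.

This sharpens [3, Theorem 2.2]: Dunn's rule already attains the factor (1.5). To do better, one needs the plane curve
$$\gamma(s)=-e^{-is}(\cosh s-i\sinh s),\qquad 0\le s\le\pi/2 .$$
Put $\sigma=\sinh(\pi/2)$ and $\kappa=\cosh(\pi/2)$, so that $\tau=\sigma/\kappa$. Then
$$\gamma'(s)=2ie^{-is}\cosh s,\qquad \gamma''(s)=2e^{-is}(\cosh s+i\sinh s),\tag{2.4A}$$
$$\gamma(0)=-1,\quad\gamma'(0)=2i,\quad\gamma(\pi/2)=\sigma+i\kappa,\quad\gamma'(\pi/2)=2\kappa,\tag{2.4B}$$
$$\int_0^{\pi/2}|\gamma|\,|\gamma''|\,ds=\int_0^{\pi/2}2\cosh2s\,ds=2\sigma\kappa .\tag{2.4C}$$

**Lemma 2.2.** *Let $A:H\to H$ be monotone, with $\|Ay\|\le K\|y\|$ for all $y$, where $K>0$. Given $u\ne0$ and $0<\epsilon\le1$, there is a vector $c$ such that $\|x-u\|\le\epsilon\|u\|$ implies*
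$$\|Ax-c\|^2\le(\tau^2+40\epsilon)K^2\|u\|^2+\frac{8K}\epsilon\langle Ax,x\rangle .\tag{2.5}$$

**Proof.** By scaling, assume $K=\|u\|=1$. The map $By=A(\epsilon y)/\epsilon$ satisfies the same hypotheses as $A$. Let $w$ be any unit vector orthogonal to $u$, and identify $u,w$ with $1,i$.

For $h=\pi/(2l)$, put $\gamma_k=\gamma(kh)$ and $f_k=(\gamma_{k+1}-\gamma_k)/h$. Monotonicity and summation by parts give
$$0\le\sum_{k=0}^{l-1}\langle B\gamma_{k+1}-B\gamma_k,f_k\rangle
\le\langle B\gamma_l,f_{l-1}\rangle-\langle B\gamma_0,f_0\rangle+\sum_{k=1}^{l-1}\|\gamma_k\|\,\|f_k-f_{k-1}\| .$$
On the right, $B$ is evaluated only at the two endpoints, so one may let $l\to\infty$ without any continuity assumption. With $p=\sigma u+\kappa w$, (2.4) yields
$$-\langle Bp,u\rangle\le\sigma-\langle B(-u),w\rangle/\kappa .\tag{2.6}$$

Now put $g=Ax$ and $t=\langle g,x\rangle$. Since $A0=0$, one has $t\ge0$. Also $\|g\|\le2$ and $|\langle g,u\rangle-t|\le2\epsilon$. Monotonicity between $x$ and $\epsilon p$ gives
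$$\langle g,p\rangle\le t/\epsilon-\langle Bp,x-\epsilon p\rangle\le t/\epsilon-\langle Bp,u\rangle+15\epsilon,$$
because $\|p\|^2=\cosh\pi$ and $\|p\|(1+\|p\|)<15$. Combining this with (2.6), $\langle g,u\rangle\ge-2\epsilon$ and $\kappa>5/2$, one obtains
$$\langle g+\kappa^{-2}B(-u),\,w\rangle\le\tau+8\epsilon+t/\epsilon .$$

Let $c$ be the orthogonal projection of $-\kappa^{-2}B(-u)$ onto $u^\perp$. It depends on neither $x$ nor $w$. Taking the supremum over $w$ and adding $|\langle g,u\rangle|$ gives
$$\|g-c\|\le\tau+10\epsilon+2t/\epsilon .$$
Since $\|g-c\|+\tau\le4$, (2.5) follows. Q.E.D.

The *corrected process* groups the steps (2.1) into cycles. Suppose that the current cycle began at $(x_l,\rho_l)$. After its $m$th step, put $D=\rho_l-\rho_{l+m}$ and apply the following tests.

**(a)** If $\|x_{l+m}-x_l\|^2>4D$, replace $(x_{l+m},\rho_{l+m})$ by
$$\Big(\frac{x_l+x_{l+m}}2,\ \ \frac{\rho_l+\rho_{l+m}}2-\frac{\|x_{l+m}-x_l\|^2}4\Big)\tag{2.7}$$
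and begin a new cycle.

**(b)** Otherwise, if $100m^2D\ge\rho_l$, begin a new cycle at $(x_{l+m},\rho_{l+m})$.

If neither test is met, the cycle continues. By the parallelogram law, (2.7) preserves the inequality $\|E\|^2\le\rho$. The process evaluates $\tilde T$ once per step and does not involve $K$.

**Theorem 2.1.** *There are absolute constants $c_1$ and $K_1$ with the following property. If $H$ is a real Hilbert space, $K\ge K_1$, $\tilde T\in\mathfrak M_K$ and $\rho_0\ge\|E_0\|^2$, then the corrected process satisfies*
$$\|E_n\|^2\le2\rho_0\lambda_+^n\quad(n\ge0),\qquad \lambda_+=1-\frac{1-c_1K^{-2/3}}{\tau^2K^2}.\tag{2.8}$$

**Proof.** Take $K$ large. Consider one cycle, renumbered to begin at index $0$, and put $D_k=\rho_0-\rho_k$. Subscripts refer to values before any replacement. By (2.2A),
$$D_k\ge\rho_0\big[1-(1-(K+1)^{-2})^k\big]\ge(1-O(\delta))kK^{-2}\rho_0,\qquad k\le K^{2/3}.\tag{2.9}$$
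The inequality in (b) therefore holds by the time $k=\lfloor K^{2/3}\rfloor$, so the cycle has length $m\le K^{2/3}$.

Let $V'$ be the value of $V$ at the start of the next cycle. It will be shown that
$$V_0-V'\ge(1-O(\delta))\frac{mV_0}{\tau^2K^2}.\tag{2.10}$$
Note that $\tau^{-2}<4/3$.

Suppose first that the cycle ends by (a). Then $V'=\frac12(V_0+V_m)-\frac12\|x_m-x_0\|^2$. From (2.2C), (2.9) and $2\rho_0\ge V_0$,
$$V_0-V'\ge\tfrac12(1-\lambda_{\rm OPT}^m)V_0+2D_m\ge\tfrac32(1-O(\delta))mK^{-2}V_0,$$
which implies (2.10).

Suppose now that it ends by (b). Then $V'=V_m$, and $\|x_k-x_0\|^2\le4D_k$ for all $k\le m$. For $k<m$ one also has $D_k\le\rho_0/100$, and hence $\|x_k-x_0\|\le\rho_0^{1/2}/5$. If $\|E_0\|\le\rho_0^{1/2}/2$, it follows that
$$\|E_k\|^2\le0.49\rho_0\le\rho_k/2,\qquad k<m,$$
and the last assertion of Lemma 2.1 gives (2.10).

There remains the case $\|E_0\|>\rho_0^{1/2}/2$, in which $P_k\ge\|E_k\|^2\ge0.09\rho_0$ for $k<m$. One may assume $V_0-V_m\le2mK^{-2}V_0$, since otherwise (2.10) holds. Then (2.2B) gives
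$$\Omega:=\sum_{k<m}\omega_k\le23mK^{-2}\le23\delta^2 .$$
In particular every $\omega_k$ is less than $1/2$, so $\omega_k\|R_k\|^2=\rho_k$ and $D_m=\sum_{k<m}\omega_k\rho_k\le\Omega\rho_0$. Test (b) now implies $1\le2300m^3\delta^3$. Thus
$$1/m\le14\delta,\qquad \|x_k-x_0\|^2\le4\Omega\rho_0\le(20\delta)^2\|E_0\|^2\quad(k\le m).\tag{2.11}$$

Apply Lemma 2.2 to $Ay=\bar x-\tilde T(\bar x+y)$, with $u=E_0$ and $\epsilon=20\delta$. Here
$$8K/\epsilon\le\tau^2K^2,\qquad \|E_0\|\le\|E_k\|/(1-\epsilon),\qquad P_k=\|E_k\|^2+\langle AE_k,E_k\rangle ,$$
and therefore $\|AE_k-c\|^2\le(1+O(\delta))\tau^2K^2P_k$. Moreover, $R_k=-E_k-AE_k$ and $\|E_k-E_0\|=O(\delta)P_k^{1/2}$. Hence the vector $c'=-E_0-c$ satisfies
$$\|R_k-c'\|^2\le(1+O(\delta))\tau^2K^2P_k,\qquad k<m .$$
Since $\sum_{k<m}\omega_kR_k=x_m-x_0$, it follows from (2.2B) that
$$\begin{aligned}
m(1-\Omega)\rho_0&\le\sum_{k<m}\omega_k\|R_k\|^2\\
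&=\sum_{k<m}\omega_k\|R_k-c'\|^2+2\langle c',x_m-x_0\rangle-\Omega\|c'\|^2\\
&\le\tfrac12(1+O(\delta))\tau^2K^2(V_0-V_m)+\|x_m-x_0\|^2/\Omega .
\end{aligned}$$
By (2.11), the last term is at most $4\rho_0\le56\delta m\rho_0$. As $2\rho_0\ge V_0$, this proves (2.10).

For a suitable $c_1$, (2.10) and Bernoulli's inequality give $V'\le\lambda_+^mV_0$ for every completed cycle. Within a cycle $V$ does not increase, and $\lambda_+^{-K^{2/3}}\le2$ for large $K$. Returning to the original numbering, one has $V_n\le2\lambda_+^nV_0$, and (2.8) follows. Q.E.D.

The lower bound starts from a planar map for which (2.6) is an equality.

**Lemma 2.3.** *There is a monotone map $G=(G_1,G_2)$ from $\{(a,b):a\le1,\ b\ge0\}$ into $\mathbb R^2$ such that*
$$|G(a,b)|\le|(a,b)|,\qquad G_1\le0\le G_2,\qquad G_2(1,b)=\tau\quad(b\ge0).\tag{2.12}$$

**Proof.** Put $\nu=-\gamma''/2$. The argument of $\gamma(s)$ is $\pi-s-\arctan\tanh s$, whose derivative is negative. The points $t\gamma(s)$, $t\ge0$, therefore fill the sector $b\ge0$, $a\le\tau b$, and $(t,s)$ are smooth coordinates there for $t>0$. Define $\Gamma$ on the closed upper half-plane by
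$$\Gamma(t\gamma(s))=t\nu(s),\qquad\text{and}\qquad \Gamma(a,b)=\big(-\tau b,\ \tau a+(1-\tau^2)b\big)\ \text{ for } a\ge\tau b\ge0 .$$
Both formulas send $(\sigma,\kappa)$ to $(-\sigma,\kappa)$, so $\Gamma$ is continuous.

In the first sector, $|\nu|=|\gamma|$, $\langle\nu,\gamma\rangle=1$, and $\nu'=-2e^{-is}\sinh s$ is orthogonal to $\gamma'$. Thus $|\Gamma y|=|y|$, and
$$\langle d\Gamma,dy\rangle=\langle\nu,\gamma\rangle\,dt^2+t\langle\nu,\gamma\rangle'\,dt\,ds+t^2\langle\nu',\gamma'\rangle\,ds^2=dt^2\ge0 .$$
In the second sector,
$$|y|^2-|\Gamma y|^2=(1-\tau^2)(a-\tau b)^2,\qquad\langle d\Gamma,dy\rangle=(1-\tau^2)\,db^2 .$$
Integration along segments in the open half-plane, followed by continuity, shows that $\Gamma$ is monotone. Since $\arg\nu(s)=\pi-s+\arctan\tanh s$ lies in $[\pi/2,\pi]$, one has $\Gamma_1\le0\le\Gamma_2$ everywhere. Also $\Gamma_2(a,0)=\tau\max\{a,0\}$.

For $a\le1$ and $b\ge0$, let $\hat b$ be the largest number in $[0,b]$ with $\Gamma_2(a,\hat b)\le\tau$, and put $G(a,b)=\Gamma(a,\hat b)$. Then $G_2\le\tau$, with equality whenever $\hat b<b$. Writing $\Delta$ for differences between two points, one therefore has
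$$\langle\Delta G,\Delta(a,b)\rangle=\langle\Delta\Gamma(a,\hat b),\Delta(a,\hat b)\rangle+\Delta G_2\cdot\Delta(b-\hat b)\ge0 .$$
The first two properties in (2.12) are inherited from $\Gamma$. The third holds because monotonicity gives $\Gamma_2(1,\hat b)\ge\Gamma_2(1,0)=\tau$. Q.E.D.

**Lemma 2.4.** *There are absolute constants $c_2$ and $K_2$ with the following property. For each $K\ge K_2$ there exist a countable set $I$, partitioned into layers numbered $0,1,2,\dots$, a vector $\zeta\ne0$ in $\ell^2(I)$, and a monotone map $A:\ell^2(I)\to\ell^2(I)$ such that:*

(i) *$\|Ay\|\le K\|y\|$ for all $y$;*

(ii) *if $y-\zeta$ is supported on the layers $<n$, then $Ay+\zeta$ is supported on the layers $\le n$;*

(iii) *the restriction of $\zeta$ to the layers $\ge n$ has squared norm at least $\frac12\lambda_-^n\|\zeta\|^2$, where*
$$\lambda_-=1-\frac{1+c_2K^{-2/3}}{\tau^2K^2}.\tag{2.13}$$

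**Proof.** Put $N=\lceil K^{4/3}\rceil$ and $L=K(1+2N^{-1/2})^{-2}$. For large $K$, define $q\in(2^{-1/2},1)$ and $\eta>0$ by
$$q^2(1-q^2)=\frac N{\tau^2L^2},\qquad\eta^2=\frac{1-q^2}N,\qquad\text{so that}\qquad\tau Lq\eta=1 .\tag{2.14}$$
Let $I$ be the set of integer pairs $(j,n)$ with $j\ge1$ and $0\le n<jN$. The pair $(j,n)$ belongs to layer $n$, and $d_{j,n}$ is the corresponding unit vector. Put $\zeta_{j,n}=\eta q^{j-1}$.

For $k\ge0$, let $S_k$ be the union of the layers $kN\le n<(k+1)N$. The restriction of $\zeta$ to $S_k$ has squared norm
$$N\eta^2\sum_{j>k}q^{2j-2}=q^{2k}.$$
Write this restriction as $q^kv_k$. The vectors $v_k$ are orthonormal and have nonnegative coordinates.

The layers $\ge n$ carry a fraction at least $q^{2\lceil n/N\rceil}\ge\frac12q^{2n/N}$ of $\|\zeta\|^2$. Since $L=(1-O(\delta))K$ and $N/K^2=O(\delta)$, (2.14) gives
$$q^{2/N}\ge1+N^{-1}\log q^2=1-(1+O(\delta))\tau^{-2}K^{-2}.$$
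This proves (iii).

*Construction of $A$.* Let $\wedge$ denote the coordinatewise minimum. For $k\ge0$ and $j\ge1$, put
$$a_k(y)=\langle v_k,\,y\wedge\zeta\rangle,\qquad h_j(y)=\max_{n<jN}y_{j,n}-\eta a_{j-1}(y),\qquad b_j(y)=\max\{h_j(y),0\}.$$
The functions $a_k$ are concave, with $a_k\le q^k$, and the functions $b_j$ are convex.

Fix $y$. Obtain $p_k$ from $v_k$ by setting to zero the coordinates where $y\ge\zeta$, and $p'_k$ by setting to zero those where $y>\zeta$. Both are supergradients of $a_k$ at $y$. Let $n_j$ be the least $n$ that maximizes $y_{j,n}$, and put
$$g_j=\begin{cases}d_{j,n_j}-\eta p'_{j-1},&\text{if }h_j(y)\ge0,\\0,&\text{if }h_j(y)<0.\end{cases}$$
This is a subgradient of $b_j$ at $y$. With $G$ as in Lemma 2.3, define
$$(\alpha_j,\beta_j)=q^jG\big(q^{-j}a_j(y),\,q^{-j}b_j(y)\big),\qquad Ay=L\sum_{j\ge1}(\alpha_jp_j+\beta_jg_j).\tag{2.15}$$

*Convergence and (i).* With $y$ still fixed, define a linear map on pairs of square-summable sequences by
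$$W(s,t)=\sum_{j\ge1}\big[s_jv_j+t_j(d_{j,n_j}+\eta v_{j-1})\big].$$
Each $d_{j,n_j}$ is orthogonal to all but one of the $v_k$. For each $k$,
$$\sum_j\langle v_k,d_{j,n_j}\rangle^2\le q^{-2k}\eta^2\sum_{j>k}q^{2j-2}=1/N .$$
Two applications of the Schwarz inequality give
$$\Big|\Big\langle\sum_ks_kv_k,\ \sum_jt_jd_{j,n_j}\Big\rangle\Big|\le N^{-1/2}\|s\|\,\|t\| .$$
Hence $\|W\|\le(1+N^{-1/2})^{1/2}+\eta\le1+2N^{-1/2}$.

Let $|y|$ denote the coordinatewise absolute value. Since $|y\wedge\zeta|\le|y|$,
$$|a_j(y)|\le\langle v_j,|y|\rangle,\qquad b_j(y)\le\langle d_{j,n_j}+\eta v_{j-1},|y|\rangle .$$
The right sides are the coordinates of $W^*|y|$, so (2.12) gives $\|(\alpha,\beta)\|\le\|W\|\,\|y\|$. The series in (2.15) is dominated, term by term and coordinatewise, by the series for $W(|\alpha|,\beta)$. It therefore converges in norm, and
$$\|Ay\|\le L\|W\|^2\|y\|\le K\|y\| .$$

*Monotonicity.* Because $\alpha_j\le0\le\beta_j$, the supergradient and subgradient inequalities give, for any $z$,
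$$\langle Ay,\,y-z\rangle\ge L\sum_j\big[\alpha_j(y)\big(a_j(y)-a_j(z)\big)+\beta_j(y)\big(b_j(y)-b_j(z)\big)\big].$$
All the sequences here are square-summable. Interchange $y$ and $z$ and add. Each term of the resulting series is nonnegative, since $G$ is monotone.

*Proof of (ii).* Let $y=\zeta$ on the layers $\ge n$, and let $\iota\in S_k$ lie in a layer $m>n$. Every $p_j$ vanishes at $\iota$. So does every $d_{j,n_j}$, because $y_{j,l}$ is independent of $l$ for $n\le l<jN$, which forces $n_j\le n$. Thus only $p'_k$, in the term $j=k+1$, can contribute to $(Ay)_\iota$. This term is present, since
$$h_{k+1}(y)\ge y_{k+1,m}-\eta q^k=0 .$$
Furthermore, $y=\zeta$ on $S_{k+1}$. Hence $a_{k+1}(y)=q^{k+1}$, and $\beta_{k+1}=\tau q^{k+1}$ by (2.12). By (2.14),
$$(Ay)_\iota=-L\tau q^{k+1}\eta q^{-k}\zeta_\iota=-\zeta_\iota .$$
Q.E.D.

**Theorem 2.2.** *Let $H$ be an infinite-dimensional real Hilbert space, let $K\ge K_2$, and let $r>0$. For every deterministic method, even one that depends on $K$ and $r$, there is a $\tilde T\in\mathfrak M_K$ such that $\|E_0\|=r$ and*
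$$\|E_n\|^2\ge\tfrac12r^2\lambda_-^n\qquad\text{for all }n\ge0,\tag{2.16}$$
*with $\lambda_-$ given by (2.13). Consequently, (1.6) holds.*

**Proof.** Take $\zeta$ and $A$ from Lemma 2.4. Replacing them by $t\zeta$ and $tA(\cdot/t)$, one may assume $\|\zeta\|=r$. A linear isometry $U:\ell^2(I)\to H$ will be built one layer at a time. Write $U_n$ for its part on the layers $<n$, extended by zero; thus $U_0=0$.

Suppose that $x_0,\dots,x_n$ and $U_n$ have been determined, and that the range of $U_n$ has infinite codimension. Map layer $n$ isometrically into the orthogonal complement of this range and of the vectors $x_k-x_0$, $k\le n$, again leaving infinite codimension. Put
$$y_n=\zeta+U_n^*(x_n-x_0),$$
and report $x_0-U_{n+1}(\zeta+Ay_n)$ to the method as the value at $x_n$. This determines $x_{n+1}$.

When all layers have been mapped, define
$$\bar x=x_0-U\zeta,\qquad\tilde Tx=\bar x-UA\big(U^*(x-\bar x)\big).$$
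Then $\tilde T\in\mathfrak M_K$ and $\|E_0\|=r$. The images of the layers $\ge n$ are orthogonal to $x_n-x_0$, so $U^*E_n=y_n$. By (ii), the reported values are exactly the $\tilde Tx_n$. Hence $\{x_n\}$ is the sequence that the method generates for $\tilde T$.

Finally, $\|E_n\|\ge\|y_n\|$, and $y_n=\zeta$ on the layers $\ge n$. Thus (iii) gives (2.16). Together with Theorem 2.1, applied with $\rho_0=\|R_0\|^2$, this shows that $\lambda_-\le\lambda_*(K)\le\lambda_+$ for large $K$. Q.E.D.

**Note 2.1.** Let the right side of (1.1) be replaced by $C\|x-y\|^2$, with $C<1$ known. Then $x\mapsto(\tilde Tx-Cx)/(1-C)$ has the same fixed point and belongs to $\mathfrak M_{(K+|C|)/(1-C)}$. Conversely, every member of $\mathfrak M_{(K-|C|)/(1-C)}$ arises in this way. For fixed $C$ and infinite-dimensional $H$, the optimal factor is therefore
$$1-(1-C)^2\coth^2(\pi/2)\,K^{-2}+O(K^{-8/3}).$$

**Note 2.2.** The corrected process retains the sublinear rates of [3] when only (1.4) holds and $\rho_0\ge\|E_0\|^2$. The first two inequalities in (2.2A) do not use (1.2), and the replacement (2.7) lowers $\rho$. Hence, unless the process terminates,
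$$\rho_{n+1}^{-1}\ge\rho_n^{-1}+\min\{(2\rho_n)^{-1},\|R_n\|^{-2}\}.$$
If $\tilde T$ is bounded on bounded sets, these increments are bounded away from zero, and $\|E_n\|=O(n^{-1/2})$. If in addition $\tilde Tx\to\bar x=\tilde T\bar x$ as $x\to\bar x$, they tend to infinity, and $\|E_n\|=o(n^{-1/2})$.

**Note 2.3.** The spiral in Lemma 2.2 needs room on all sides of $\bar x$. For self-maps of a general convex set $X$, the improvement over (1.5) can disappear. Let $X$ be the nonnegative cone of $\ell^2$, with unit vectors $d_0,d_1,\dots$. Put $w_0=d_0$ and $w_{k+1}=K\lambda_{\rm OPT}^{k/2}d_{k+1}$, and let $M_n$ be the convex hull of $w_0,\dots,w_n$. Then
$$\operatorname{dist}(0,M_n)^2=\Big(\sum_{k\le n}\|w_k\|^{-2}\Big)^{-1}=\lambda_{\rm OPT}^n .$$
Set $\tilde Ty=w_{n+1}$ if $n$ is least with $y\in M_n$, and $\tilde Ty=0$ at all other points of $X$. Then (1.2) holds on $X$ with $\bar x=0$. So does (1.1), because $\langle\tilde Ty,y\rangle=0\le\langle\tilde Ty,z\rangle$ for $y,z\in X$. A process that starts at $w_0$ and forms only convex combinations of $w_0$ and the observed values has $x_n\in M_n$, and so $\|E_n\|^2\ge\lambda_{\rm OPT}^n$.

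**Note 2.4.** Theorem 2.2 also covers methods that produce an estimate $\hat x_n$ distinct from the next evaluation point $x_n$; one makes the image of layer $n$ orthogonal to the vectors $\hat x_k-x_0$, $k\le n$, as well. Randomized methods are not treated here, and the exact value of $\lambda_*(K)$ for a given $K$ is not determined.
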